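# Semialgebraic Problems with Small Distributed Forms on Every Network Are Generically Separable

Claude

*Autonomous unpublished manuscript*

**Abstract:** A separable problem with few coupling constraints can be rewritten on any connected network so that neighbors share few variables. We prove a converse. Let the agents be coupled by a lower semicontinuous semialgebraic function that is bounded from below and may encode non-convex constraints. Suppose that, on every path through the agents, the problem has a reformulation with at most $k\ge1$ variables per link, described by countably many subanalytic pieces. We show that: (i) the problem is equivalent to a separable one with $4k$ shared variables and $4k$ coupling equality constraints, whatever the number of agents and their dimensions, and (ii) for scalar decisions $2k$ suffices, which is optimal for this normal form. We also show that on a fixed tree the required number of variables on a link lies between $r$ and $\max\{1,2r\}$, where $r$ is the rank of a mixed Hessian. Equivalence is generic: it holds for all twice continuously differentiable private objectives and almost all linear perturbations. The separable problem is real-analytic. It needs one chart near a generic solution and at most countably many globally.

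**Keywords:** distributed optimization; non-convex optimization; coupling constraints; communication variables; normal form

**MSC:** 90C26; 68W15; 14P10

## 1. Introduction

Distributed optimization is used in power systems, transport and machine learning, and most of its methods are designed for two problem classes [2]. In consensus problems, the agents choose a common variable. In constraint-coupled problems, their own variables are tied by a few constraints $\sum_i g^i(x^i)=0$. Both classes can be rewritten on any connected network so that each agent handles only its own variables and a few variables shared with its neighbors. For non-convex constraints this is done in [1], where the sum is replaced with local equations $g^i(x^i)+(Ly)^i=0$ involving the graph Laplacian $L$.

This transformation starts from a separable problem. Many couplings, such as products, eigenvalues and implicitly defined feasible sets, are not given in that form. One could hope that other transformations, tailored to each network, reach a much larger class of problems.

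We show that, for semialgebraic couplings and generic data, they do not. If a problem can be distributed on every network with few variables per link, then it has a hidden description by few consensus variables and few separable constraints. The Laplacian transformation applied to this description is within a constant factor of the best worst-case number of variables per link.

### 1.1. Related Work

The passage from separable structure to distributed methods is well developed [1–3]. Duality between the two problem classes is discussed in [4]. That separable convex programs can be coordinated by a short common signal is shown in [5]. These works assume the structure that we derive.

The use of mixed derivatives to bound the number of real messages between two parties goes back to Abelson [6]; see also [7,8]. Lemma 1 below adapts this idea. For linear systems on trees, cut bounds are attained [9], and Theorem 3 is a nonlinear counterpart of that fact.

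The closest results come from demand theory. Pollak [10] studied demands that depend on other prices through one index. Fally and Ligon [11] relate a low rank of cross-price effects in smooth demand systems to a few aggregators, and describe the utility functions that generate such demands. The integration step in Lemma 5 follows this line of thought, together with the generating families of symplectic geometry [12]. As far as we know, these works do not cover our setting, in which there are vector decisions, arbitrary semialgebraic constraints, and only a separate bound for each cut.

For a single matrix, related statements about ranks of off-diagonal blocks appear in [13,14]. Here the decomposition has to come from functions, which an arbitrary pointwise matrix decomposition does not guarantee. Our notion of genericity is that of [15].

### 1.2. Contribution

We consider a semialgebraic coupling, subanalytic reformulations and generic equivalence, as defined in Section 2. In this setting:

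1. Distributed forms with $k\ge 1$ variables per link on all paths imply one separable normal form of size $4k$. It depends neither on the network nor on the private objectives (Theorem 2).
2. A size bound independent of the number of agents also follows from a single topology, such as a large ring or grid, if all placements of the agents are allowed (Corollary 1).
3. For scalar decisions, the size is $2k$ and cannot be lowered (Theorems 2 and 4).
4. On any given tree, one reformulation needs at most $\max\{1,2r\}$ variables on each link on which every reformulation needs $r$ by the rank bound (Theorem 3).

These results count real variables. Discrete information is free in this count, and we do not bound the number of charts or the cost of evaluating the constructed functions.

### 1.3. Paper Organization

Section 2 gives the definitions. Section 3 introduces the cut rank and proves the lower bound. Section 4 separates the problem locally, and Section 5 contains the main theorem. Section 6 treats a fixed tree. Section 7 shows that the scalar bound is optimal.

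### 1.4. Notations

For a set $A$ of agents, $B$ is its complement and $x^A$ is the corresponding subvector. The set of links between $A$ and $B$ is $\partial A$. Links are oriented arbitrarily, and $\epsilon_{ie}$ equals $1$ or $-1$ when $i$ is the tail or the head of $e$. "Null" and "almost every" refer to Lebesgue measure, and "analytic" means real-analytic.

We use the following standard facts.

- A semialgebraic function on $\mathbb R^n$ is analytic on an open semialgebraic set whose complement has dimension less than $n$ [16].
- Compact subanalytic sets and semialgebraic sets belong to one o-minimal structure. A map defined from them by a first-order formula sends a subset of $\mathbb R^k$ to a set of dimension at most $k$ [17].
- The rank of an analytic matrix function is locally constant outside a closed null set.
- The constant rank theorem and the theorems of Frobenius and Darboux hold for analytic data [18].

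## 2. Problem Statement

There are $N\ge2$ agents with decisions $x^i\in\mathbb R^{n_i}$, and $n=\sum_i n_i$. They have to solve

$$\min_{x\in\mathbb R^n}\ \Phi(x)+\sum_{i=1}^N\big(f^i(x^i)-\langle c^i,x^i\rangle\big).\tag{1}$$

The function $f^i\in C^2(\mathbb R^{n_i})$ and the vector $c^i$ are private data of agent $i$. Throughout the paper, the coupling $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is semialgebraic, lower semicontinuous, bounded from below and not identically infinite. For example, $\Phi$ may equal a polynomial on a compact set given by polynomial equalities and inequalities, and $+\infty$ elsewhere. No convexity or constraint qualification is assumed. Local minimizers are understood to have finite value.

After its auxiliary variables are projected out, a reformulation is a set of pairs (decision, cost).

**Definition 1.** *A set $R\subset\mathbb R^n\times\mathbb R$ is equivalent to $\Phi$ if*

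1. *$\tau\ge\Phi(x)$ for all $(x,\tau)\in R$;*
2. *for every choice of the $f^i$ and almost every $c$, each local minimizer $x$ of (1) satisfies $(x,\Phi(x))\in R$.*

For such $c$, replace $\Phi(x)$ in (1) with $\tau$ and minimize over $R$. If (1) has a global solution, the new problem has the same optimal value and the same global solutions. Exact reformulations are a special case.

We call a set *tame* if it is a countable union of compact subanalytic sets. Semialgebraic sets and zero sets of analytic maps are tame. So are products, finite intersections and analytic images of tame sets.

**Definition 2.** *A distributed form of $\Phi$ on a connected graph consists of link variables $y^e\in\mathbb R^{k_e}$ and tame sets $Z_i$ such that*

$$R=\Big\{\Big(x,\sum_i\tau_i\Big):\ \exists y\ \ \big(x^i,(y^e)_{e\ni i},\tau_i\big)\in Z_i,\ i=1,\dots,N\Big\}$$

*is equivalent to $\Phi$.*

This allows arbitrary analytic local costs and constraints, as well as any number of additional local variables. Some condition like tameness is necessary: a bijection $\mathbb R\to\mathbb R^n$ would give $k_e=1$ for every problem.

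**Definition 3.** *A normal form of size $K$ consists of open sets $W_i\subset\mathbb R^{n_i}\times\mathbb R^K$ and analytic maps $\xi^i,a^i,g^i$ from $W_i$ to $\mathbb R^{n_i},\mathbb R,\mathbb R^K$, respectively, with two properties. First, the pairs $(x,\tau)$ given by*

$$x^i=\xi^i(w^i,\lambda),\qquad \tau=\sum_{i=1}^N a^i(w^i,\lambda),\tag{2a}$$

*subject to*

$$\sum_{i=1}^N g^i(w^i,\lambda)=0,\qquad (w^i,\lambda)\in W_i,\tag{2b}$$

*form a set equivalent to $\Phi$. Second, $\sum_i\partial_\lambda g^i$ is invertible at every solution of (2b).*

A normal form turns (1) into a separable problem with local variables $w^i$, a consensus variable $\lambda\in\mathbb R^K$ and $K$ linearly independent coupling constraints. Our goal is to obtain it from distributed forms that may be unrelated to one another.

## 3. Cut Rank and Communication Variables

For an integer $\sigma\ge1$, let

$$V_\sigma(c)=\max_x\Big\{\langle c,x\rangle-\Phi(x)-\frac\sigma2\|x\|^2\Big\}.\tag{3}$$

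This corresponds to (1) with $f^i=\frac\sigma2\|x^i\|^2$. The maximum is attained, and $V_\sigma$ is convex and semialgebraic. Fix an open semialgebraic set $U_\sigma$ on which $V_\sigma$ is analytic and whose complement has dimension less than $n$. Every maximizer in (3) is a subgradient of $V_\sigma$. Hence, for $c\in U_\sigma$, the maximizer is unique and equals $\nabla V_\sigma(c)$.

**Definition 4.** *The cut rank of a set $A$ of agents is*

$$r(A)=\max_{\sigma}\ \max_{c\in U_\sigma}\ \operatorname{rank}\frac{\partial^2V_\sigma(c)}{\partial c^A\,\partial c^B}.$$

*We put $r_{\max}=\max_A r(A)$ and $\bar r=2^{-N}\sum_A r(A)$.*

**Lemma 1.** *In every distributed form, $\sum_{e\in\partial A}k_e\ge r(A)$.*

**Proof.** Let $k=\sum_{e\in\partial A}k_e$, and let $y\in\mathbb R^k$ collect the variables on these links. The triples $(x^A,y,\sum_{i\in A}\tau_i)$ that are feasible for the agents of $A$ form a tame set $\bigcup_jC_j$, with each $C_j$ compact and subanalytic.

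Fix $\sigma$. Consider the minimizers of

$$\tau+\frac\sigma2\|x^A\|^2-\langle c^A,x^A\rangle\quad\text{over}\quad\{(x^A,\tau):(x^A,y,\tau)\in C_j\}.\tag{4}$$

If they exist and all have the same component $x^A$, denote it by $\chi_j(c^A,y)$. For fixed $c^A$, the image of $\chi_j(c^A,\cdot)$ has dimension at most $k$.

For almost every $c\in U_\sigma$, the point $x=\nabla V_\sigma(c)$ satisfies $(x,\Phi(x))\in R$. The corresponding triple of the agents in $A$ lies in some $C_j$. Replace this triple by any other triple in $C_j$ with the same $y$. The result is still a point of $R$, so its cost is at least $\Phi$. Since $x$ is the unique maximizer in (3), the original triple minimizes (4), and all minimizers have the same $x^A$. Therefore,

$$x^A=\chi_j(c^A,y)\quad\text{for some } j \text{ and } y.\tag{5}$$

Suppose that the mixed Hessian has rank greater than $k$ somewhere. Then, on some box in $U_\sigma$, certain $k+1$ coordinates of $x^A$ form a submersion as functions of $c^B$. By Fubini's theorem, we can fix $c^A$ so that (5) holds for almost every $c^B$ in the box. For these $c^B$, the $k+1$ coordinates lie in a null subset of $\mathbb R^{k+1}$. The preimage of a null set under a submersion is null, which is a contradiction. □

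The quadratic problems (3) also account for all other private objectives. Write $f(x)=\sum_if^i(x^i)$, and define on $U_\sigma$

$$T_\sigma(c')=c'-\sigma\nabla V_\sigma(c')+\nabla f(\nabla V_\sigma(c')).$$

**Lemma 2.** *Let $E_\sigma\subset U_\sigma$ be null sets. For every $f$ and almost every $c$, each local minimizer of (1) equals $\nabla V_\sigma(c')$ for some $\sigma$ and some $c'\in U_\sigma\setminus E_\sigma$ with $T_\sigma(c')=c$.*

**Proof.** Let $x$ be a local minimizer and $p=c-\nabla f(x)$. For some $M$ and all $x'$ near $x$,

$$\Phi(x')\ge\Phi(x)+\langle p,x'-x\rangle-M\|x'-x\|^2.$$

As $\Phi$ is bounded from below, this holds for all $x'$ after $M$ is increased. Thus, for $\sigma>2M$, the point $x$ is the unique maximizer in (3) at $c'=p+\sigma x$, and

$$c=c'-\sigma x+\nabla f(x).\tag{6}$$

If $c'\in E_\sigma$, then $c$ belongs to $T_\sigma(E_\sigma)$, which is null because $T_\sigma$ is $C^1$.

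The pairs $(c',x)$ with $c'\notin U_\sigma$ and $x$ the unique maximizer form the graph of a semialgebraic map on a set of dimension less than $n$. The image of this graph under the $C^1$ map (6) is also null. It remains to exclude these null sets for all $\sigma$. □

**Example 1.** *Let $\Phi$ be a polynomial bounded from below. On $U_\sigma$, differentiation of $\nabla\Phi(x)+\sigma x=c$ shows that $H=\nabla^2V_\sigma$ is the inverse of the positive definite matrix $M=\nabla^2\Phi+\sigma I$. Hence $H_{AB}=-M_{AA}^{-1}M_{AB}H_{BB}$. Moreover, for large $\sigma$, all points of a given ball are maximizers in (3), and the corresponding vectors $c$ fill an open set. It follows that $r(A)$ is the largest rank of $\partial^2\Phi/\partial x^A\partial x^B$.*

*For $\Phi=\sum_{i<N}(x^i-x^{i+1})^2$ with scalar decisions, one variable per link suffices on the path $1,2,\dots,N$. If the odd agents come first, some link needs $\lfloor N/2\rfloor$ variables.*

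## 4. Local Separation of the Coupling

In this section we fix $\sigma$ and write $V=V_\sigma$, $U=U_\sigma$, $x=\nabla V(c)$ and $H=\nabla^2V(c)$. We regard $z^i=(c^i,x^i)$ as a function of $c$.

To agent $i$ we attach the closed two-form $\omega_i=d\langle x^i,dc^i\rangle$ on $U$, that is,

$$\omega_i(u,v)=\langle (Hu)^i,v^i\rangle-\langle (Hv)^i,u^i\rangle.$$

Note that

$$dz^i(u)=0\quad\Longrightarrow\quad\omega_i(u,\cdot)=0.\tag{7}$$

For $\omega_A=\sum_{i\in A}\omega_i$, the symmetry of $H$ gives

$$\omega_A(u,v)=\langle H_{AB}u^B,v^A\rangle-\langle H_{AB}v^B,u^A\rangle.\tag{8}$$

In particular, $\omega_A=-\omega_B$ and $\operatorname{rank}\omega_A=2\operatorname{rank}H_{AB}\le2r(A)$.

The plan is to find a few functions of $c$ on whose level sets all the forms $\omega_i$ vanish. These functions will become the consensus variable.

**Lemma 3.** *Let $\alpha,\beta$ be skew-symmetric bilinear forms on a finite-dimensional space, and let $Z=\ker\beta$. Then*

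$$\operatorname{rank}\alpha+\operatorname{rank}(\alpha+\beta)\ge2\operatorname{rank}(\alpha|_Z)+\operatorname{rank}\beta.$$

**Proof.** Choose $Z'\subset Z$ of dimension $\operatorname{rank}(\alpha|_Z)$ on which $\alpha$ is nondegenerate. Let $Y$ be its $\alpha$-orthogonal complement in the whole space. Since $Z'\subset\ker\beta$, the decomposition $Z'\oplus Y$ is orthogonal for both forms. The left-hand side therefore equals

$$2\dim Z'+\operatorname{rank}(\alpha|_Y)+\operatorname{rank}((\alpha+\beta)|_Y).$$

The last two terms add up to at least $\operatorname{rank}(\beta|_Y)=\operatorname{rank}\beta$. □

**Lemma 4.** *There is a null set $E\subset U$ such that every $c^0\in U\setminus E$ has a neighborhood with an analytic submersion $\lambda$ into $\mathbb R^m$ satisfying the following.*

1. *Every $\omega_i$ vanishes on $D=\ker d\lambda$, and every $dz^i$ has constant rank on $D$.*
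2. *If $\eta\in\mathbb R^m$ and, for each $i$, some tangent vector $u_i$ at $c^0$ satisfies $dz^i(u_i)=0$ and $d\lambda(u_i)=\eta$, then $\eta=0$.*
3. *$m\le4\bar r$. If all $n_i=1$, then also $m\le2r_{\max}$.*

**Proof.** Put $D_0=\mathbb R^n$ and, for $i=1,\dots,N$,

$$D_i=\{u\in D_{i-1}:\ \omega_i(u,v)=0\ \text{ for all }v\in D_{i-1}\}.\tag{9}$$

By induction on $i$, outside a closed null set these spaces have locally constant dimensions and depend analytically on $c$. We enlarge this set so that the ranks of the maps $dz^i$ on $D_N$ are locally constant too.

Each $D_i$ is involutive. Indeed, suppose that $D_{i-1}$ is. Let $u,u'$ be sections of $D_i$, and let $v$ be a section of $D_{i-1}$. In the six-term formula for $d\omega_i(u,u',v)=0$, all terms except $\omega_i([u,u'],v)$ vanish by (9). Hence this term vanishes as well, and $[u,u']\in D_i$.

By the Frobenius theorem, $D_N=\ker d\lambda$ locally for an analytic submersion $\lambda$. Since $\omega_i$ vanishes on $D_i\supset D_N$, statement 1 follows.

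In statement 2, all the vectors $u_i$ are congruent modulo $D_N$. If $u_i\in D_{i-1}$, then $u_i\in D_i$ by (7), and hence $u_{i+1}\in D_i$. Starting from $u_1\in D_0$, we obtain $u_N\in D_N$. Thus $\eta=0$.

For statement 3, let $m_i=\operatorname{rank}(\omega_i|_{D_{i-1}})$, so that $m=\sum_im_i$. Let $b_i$ be the average of $\operatorname{rank}(\omega_A|_{D_i})$ over all $A\subset\{i+1,\dots,N\}$. For each such $A$, apply Lemma 3 on $D_{i-1}$ with $\alpha=\omega_A$ and $\beta=\omega_i$. Averaging gives

$$2b_{i-1}\ge2b_i+m_i.\tag{10}$$

Since $b_N=0$ and $b_0\le2\bar r$, summation yields $m\le4\bar r$.

Inequality (10) also holds when $b_i$ denotes the maximum instead of the average. In that case the $b_i$ are even integers. If all $n_i=1$, then $m_i\in\{0,2\}$, so (10) implies $b_{i-1}\ge b_i+m_i$. Hence $m\le b_0\le2r_{\max}$. □

**Lemma 5.** *Let $c^0$ and $\lambda$ be as in Lemma 4. There exist $s>0$, bounded open boxes $O_i\subset\mathbb R^{n_i}$ and $\Lambda\subset\mathbb R^m$, and analytic functions $\phi_i$ on $O_i\times\Lambda$ with the following properties. The solutions of*

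$$\sum_{i=1}^N\partial_\lambda\phi_i(w^i,\lambda)=0\tag{11}$$

*in $\prod_iO_i\times\Lambda$ are exactly the points $(w,\lambda)=(c+sx,\lambda(c))$, with $c$ in a neighborhood of $c^0$. At these points, $G=\sum_i\partial^2_\lambda\phi_i$ is invertible, and*

$$x^i=\partial_{w^i}\phi_i,\qquad V(c)+\frac s2\|x\|^2=\sum_{i=1}^N\phi_i.\tag{12}$$

**Proof.** We shrink neighborhoods whenever necessary.

*Choice of coordinates.* Let $J_i=dz^i(D)$ at $c^0$. Suppose that $J_i$ contains $(-sv,v)$ and $(-s'v',v')$. Since $\omega_i$ vanishes on $D$, we have $(s-s')\langle v,v'\rangle=0$. Therefore, a nonzero vector $(-sv,v)$ belongs to $J_i$ for at most $n_i$ values of $s$. Choose $s>0$ that avoids these values for all $i$.

As $I+sH$ is positive definite, $w=c+sx$ is a local coordinate system. Put $q_i=(w^i,\lambda)$. By the choice of $s$, the differentials of $q_i$ and of $(z^i,\lambda)$ have the same kernel at $c^0$. The second map has constant rank and determines the first, so the kernels agree nearby. By the constant rank theorem, the image of $q_i$ is an analytic submanifold $Q_i\subset\mathbb R^{n_i}\times\mathbb R^m$, and $x^i$ is an analytic function on $Q_i$.

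*Local potentials.* Consider the form $\theta_i=\langle x^i,dw^i\rangle$ on $Q_i$. Its pullback to $U$ differs from $\langle x^i,dc^i\rangle$ by an exact form, so $d\theta_i$ pulls back to $\omega_i$. By statement 1 of Lemma 4, $\theta_i$ is closed on each fiber of the submersion $\lambda:Q_i\to\mathbb R^m$. Integration along these fibers gives analytic functions $\phi_i$ and $\gamma_i$ on $Q_i$ such that

$$d\phi_i=\langle x^i,dw^i\rangle+\langle\gamma_i,d\lambda\rangle.\tag{13}$$

Choose analytic coordinates in the ambient space in which $Q_i=\{h_i=0\}$. Extend $\phi_i$ affinely in $h_i$ so that its full gradient along $Q_i$ is $(x^i,\gamma_i)$. This is possible because (13) is precisely the required condition in the tangential directions.

We have $d(V+\frac s2\|x\|^2)=\sum_i\langle x^i,dw^i\rangle$. By (13), the function $V+\frac s2\|x\|^2-\sum_i\phi_i\circ q_i$ has differential $-\langle\sum_i\gamma_i,d\lambda\rangle$. It is thus a function $\psi(\lambda)$, and $\nabla\psi=-\sum_i\gamma_i$. After $\psi$ is added to $\phi_1$, identities (11) and (12) hold for all $c$ near $c^0$.

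*Nondegeneracy.* Adding $\frac\mu2\|h_i\|^2$ to each $\phi_i$ preserves these identities. At the base point, it changes $G$ from its current value $G_0$ to $G_0+\mu P$, where

$$P=\sum_i(\partial_\lambda h_i)^\top\partial_\lambda h_i\succeq0.$$

Suppose that $\det(G_0+\mu P)$ vanishes for all real $\mu$. Then $(G_0+\sqrt{-1}P)\eta=0$ for some complex $\eta\ne0$. Taking the imaginary part of the product with $\bar\eta$ gives $P\eta=0$, and then $G_0\eta=0$. We may therefore take $\eta$ real.

Differentiate (11) with respect to $w^i$ along $\lambda=\lambda(c)$, with $\mu=0$, and multiply by $\eta^\top$. Since $G_0\eta=0$, we obtain $\partial_\lambda(\partial_{w^i}\phi_i)\,\eta=0$.

Next, $P\eta=0$ means that $(0,\eta)$ is tangent to every $Q_i$. Write $(0,\eta)=dq_i(u_i)$. Then $dw^i(u_i)=0$, and by (12) also $dx^i(u_i)=0$. Hence $dz^i(u_i)=0$ and $d\lambda(u_i)=\eta$ for every $i$. This contradicts statement 2 of Lemma 4.

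Consequently, $G$ is invertible for some $\mu$. The implicit function theorem provides boxes in which (11) has no other solutions. □

## 5. Transformation to the Normal Form

**Theorem 1.** *The function $\Phi$ has a normal form of every integer size $K\ge\max\{1,\lfloor4\bar r\rfloor\}$. If all $n_i=1$, it has a normal form of every integer size $K\ge\max\{1,2r_{\max}\}$.*

**Proof.** Apply Lemma 5 to $V_\sigma$ at a point outside the null set $E_\sigma$ of Lemma 4. We call the resulting data a *chart*. Its dimension satisfies $m\le K$. If $m<K$, append variables $\lambda'\in(-1,1)^{K-m}$ and add $\frac12\|\lambda'\|^2$ to $\phi_1$. Equation (11) then forces $\lambda'=0$, and $G$ remains invertible.

Define

$$\xi^i=\partial_{w^i}\phi_i,\qquad g^i=\partial_\lambda\phi_i,\qquad a^i=\langle w^i,\xi^i\rangle-\phi_i-\frac{\sigma+s}2\|\xi^i\|^2.\tag{14}$$

At a solution of (11), we have $\xi=x=\nabla V_\sigma(c)$ and $w=c+sx$. By (12) and (3),

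$$\sum_ia^i=\langle c,x\rangle-V_\sigma(c)-\frac\sigma2\|x\|^2=\Phi(x).$$

Thus a chart produces exactly the pairs $(x,\Phi(x))$ with $x=\nabla V_\sigma(c)$, for $c$ in an open set.

Countably many charts cover all the sets $U_\sigma\setminus E_\sigma$. Since $K\ge1$, we can translate their boxes $\Lambda$ so that they are pairwise disjoint. Let $W_i$ be the union of the sets $O_i\times\Lambda$ over these charts, and use (14) on each piece. The common value of $\lambda$ forces all agents to use the same chart.

The resulting set $R$ lies in the graph of $\Phi$. By Lemma 2, it satisfies the second condition of Definition 1. Finally, $\sum_i\partial_\lambda g^i=G$ is invertible at all feasible points. □

We can now prove the converse of the transformation in [1].

**Theorem 2.** *Let $k\ge1$ be an integer. Suppose that, for every ordering of the agents along a path, $\Phi$ has a distributed form with at most $k$ variables on each link. Put $K=4k$, or $K=2k$ if all decisions are scalar. Then:*

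1. *$\Phi$ has a normal form of size $K$.*
2. *This normal form gives a distributed form with $2K$ variables per link on every connected graph.*
3. *It also gives an equivalent separable problem with $2K+1$ coupling equality constraints and no shared variables.*

*With $K=4k$, it suffices that $k$ bounds the average, over all orderings, of the largest number of variables on a link.*

**Proof.** 1. Every nonempty proper set $A$ is an initial segment of some path. Hence $r(A)\le k$ by Lemma 1, and Theorem 1 applies.

For the averaged hypothesis, choose $A$ uniformly at random, and list first $A$ and then $B$, each in random order. The resulting ordering is uniformly distributed. Lemma 1 then gives $\bar r\le k$.

2. Let each link carry a copy of $\lambda$ and a vector $y^e\in\mathbb R^K$. Agent $i$ requires all incident copies to agree, has decision $\xi^i$ and cost $a^i$, and imposes

$$g^i(w^i,\lambda)+\sum_{e\ni i}\epsilon_{ie}y^e=0.\tag{15}$$

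These local sets are tame. Connectivity makes all copies of $\lambda$ equal, and the sum of the equations (15) is (2b). Conversely, (2b) makes the Laplacian system $g^i+(Ly)^i=0$ solvable [1, Lemma 1]. The differences of its solution along the links solve (15).

3. Give agent $i$ its own copy $\lambda^i$, and add the separable constraints

$$\sum_{i\ge2}\lambda^i-(N-1)\lambda^1=0,\qquad\sum_{i\ge2}\|\lambda^i\|^2-(N-1)\|\lambda^1\|^2=0.$$

Together they are equivalent to $\sum_{i\ge2}\|\lambda^i-\lambda^1\|^2=0$. □

The problem in statement 3 has the equality-constrained form treated in [1], with local variables ranging over open sets. Unlike the normal form, it does not have linearly independent constraints.

The hypothesis need not involve paths.

**Corollary 1.** *Let $k\ge1$. Consider one connected graph on $N$ vertices that has a cut of $\beta$ links with more than $\beta k$ vertices on each side. Suppose that, for every placement of the agents at the vertices, $\Phi$ has a distributed form with at most $k$ variables per link. Then $\Phi$ has a normal form of size $4\beta k$.*

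**Proof.** If $r(A)>\beta k$, some mixed Hessian has a nonzero minor of order $\beta k+1$. Its rows and its columns belong to two disjoint sets of at most $\beta k+1$ agents each. Placing these sets on opposite sides of the cut contradicts Lemma 1. Hence $r_{\max}\le\beta k$, and Theorem 1 applies. □

For a ring with $N\ge4k+2$, the size is $8k$. For a square grid of side at least $4k+2$, a corner block of side $2k+1$ gives the size $8k(2k+1)$. Some condition on the graph is necessary, since on a star every problem with scalar decisions has a form with one variable per link.

The hypothesis need not involve reformulations either.

**Corollary 2.** *Let $k\ge1$. Suppose that, for every $\sigma$ and $A$, there is a locally Lipschitz map $\chi$ with the following property: for almost every $c$, the maximizer in (3) satisfies $x^A=\chi(c^A,y)$ for some $y\in\mathbb R^k$. Then the conclusions of Theorem 2 hold.*

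**Proof.** A locally Lipschitz image of a subset of $\mathbb R^k$ is null in $\mathbb R^{k+1}$. The last paragraph of the proof of Lemma 1 therefore gives $r(A)\le k$. The rest of the proof of Theorem 2 is unchanged. □

No regularity is required of the rule that selects $y$. For instance, the corollary applies to iterative methods whose limiting decisions on each side of a cut are locally Lipschitz functions of that side's data and of $k$ limiting messages.

The normal form also supplies a structured system for Newton's method.

**Corollary 3.** *Let the $f^i$ have locally Lipschitz Hessians, and take the normal form constructed in Theorem 1. For almost every $c$, each local minimizer of (1) equals $\xi(w,\lambda)$, where $(w,\lambda)$ is a nonsingular solution, in one chart, of*

$$w^i-(\sigma+s)\xi^i+\nabla f^i(\xi^i)=c^i,\quad i=1,\dots,N,\qquad\sum_ig^i=0.\tag{16}$$

*Newton's method for (16) converges locally at a quadratic rate. Its matrix is block diagonal apart from $K$ rows and $K$ columns.*

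**Proof.** Eliminate $\lambda$, using the invertibility of $G$, and change variables from $w$ to $c'=w-s\xi$. System (16) becomes $T_\sigma(c')=c$. Lemma 2 provides a solution for each local minimizer. By Sard's theorem, almost every $c$ is a regular value of all the maps $T_\sigma$. The Jacobian of (16) is locally Lipschitz, so the usual local convergence theorem applies. □

**Example 2.** *The coupling $\Phi=\prod_i(1+(x^i)^2)$ has a distributed form with one variable per link on every path, obtained by passing partial products. These forms depend on the ordering. A normal form of size one is*

$$\xi^i=w^i,\qquad g^i=\ln(1+(w^i)^2)-\lambda/N,\qquad a^i=e^\lambda/N.$$

*Next, let $\Phi$ be $\|x\|^2$ plus the largest eigenvalue of $\operatorname{diag}(x)+\mathbf 1\mathbf 1^\top$. The secular equation gives a normal form of size one on $W_i=\{\lambda>w^i\}$:*

$$\xi^i=w^i,\qquad g^i=\frac1{\lambda-w^i}-\frac1N,\qquad a^i=(w^i)^2+\frac\lambda N.$$

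## 6. Problem on a Fixed Tree

When the network is a known tree, only the cuts made by its links matter. For a link $e$, let $A_e$ be the set of agents on the side of its tail.

**Theorem 3.** *On any tree, every distributed form of $\Phi$ has $k_e\ge r(A_e)$ for all links. There is a distributed form with $k_e=\max\{1,2r(A_e)\}$ for all links simultaneously.*

**Proof.** The first statement is Lemma 1. For the second, we use the notation of Section 4 and work near a point outside a null set.

The closed form $\omega_{A_e}$ has constant rank $2\rho_e\le2r(A_e)$ there. By the Darboux theorem, there is an analytic submersion $y^e=(p^e,q^e)$ into $\mathbb R^{2\rho_e}$ with

$$\omega_{A_e}=d\langle p^e,dq^e\rangle,\qquad \ker dy^e=\ker\omega_{A_e}.$$

Put $\zeta_i=(z^i,(y^e)_{e\ni i})$. The kernel of $d\zeta_i$ does not depend on the choice of the maps $y^e$. After excluding a further null set, we may assume that $\zeta_i$ has constant rank. Its image is then an analytic submanifold $M_i$.

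*Exchange across a link.* Let $A=A_e$, and suppose that $dy^e(u)=dy^e(v)$. By (8), $H_{AB}(u-v)^B=0$. Thus the vector $u'=(u^A,v^B)$ satisfies $dz^j(u'-u)=0$ for all $j\in A$.

Every link incident to an agent of $A$ has one of its two sides contained in $A$. By (7) and the identity $\omega_S=-\omega_{S^c}$, we obtain $d\zeta_j(u')=d\zeta_j(u)$ for $j\in A$. In the same way, $d\zeta_j(u')=d\zeta_j(v)$ for $j\in B$.

*Gluing.* Consider the system $(z^i,(y^e)_{e\ni i})\in M_i$, $i=1,\dots,N$, with $z$ and $y$ as independent unknowns. Its solution set contains the $n$-dimensional manifold $\Gamma=\{(z(c),y(c))\}$.

Take a solution of the linearized system. Its part at agent $i$ is $d\zeta_i(u_i)$ for some $u_i$. Grow a subtree one agent at a time, applying the exchange to each new link. This produces a single vector $u$ with $d\zeta_i(u)=d\zeta_i(u_i)$ for all $i$.

Hence the linearized solution space is the tangent space of $\Gamma$. By the implicit function theorem, the nonlinear solution set is locally contained in an $n$-dimensional manifold, and so coincides with $\Gamma$. Shrink the $M_i$ accordingly.

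*Costs.* On $M_i$, consider the form

$$\beta_i=\langle x^i,dc^i\rangle-\sum_{e\ni i}\epsilon_{ie}\langle p^e,dq^e\rangle.$$

The pullback of $d\beta_i$ is $\omega_i$ plus the forms $\omega_S$ of all branches $S$ attached to $i$. This sum is $\sum_j\omega_j=0$. Hence $\beta_i=d\phi_i$ locally on $M_i$. The link terms cancel in $\sum_i\beta_i$, so after adjusting a constant we have $\sum_i\phi_i=V$ on $\Gamma$.

Give agent $i$ the cost $\tau_i=\langle c^i,x^i\rangle-\phi_i-\frac\sigma2\|x^i\|^2$, treating $c^i$ as a local auxiliary variable. On $\Gamma$, these costs add up to $\Phi(x)$.

Finally, take countably many such charts for all $\sigma$. Pad the link variables with zeros, and translate them so that different charts use disjoint values on every link. All agents must then use the same chart. The unions of the local sets are tame, and Lemma 2 gives equivalence. □

## 7. Optimality of the Scalar Bound

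The following argument uses Hilbert's method of counting Taylor coefficients [19].

**Theorem 4.** *For every $k\ge1$, there is a polynomial $\Phi$ in $N=2k+1$ scalar decisions, bounded from below, that has a distributed form with at most $k$ variables per link on every path but has no normal form of size less than $2k$.*

**Proof.** On a path with $2k+1$ agents, forward all decisions to the middle agent, who pays $\Phi(x)$. Each link carries at most $k$ variables. This works for every polynomial.

Suppose that a polynomial $\Phi$ of degree at most $d$, bounded from below, has a normal form of size $K<2k=N-1$. As in Example 1, its set $R$ contains $(x,\Phi(x))$ for almost every $x$ in a ball.

The solutions of (2b) form an $N$-dimensional analytic manifold. On each of its countably many components, $\sum_ia^i-\Phi(\xi)$ vanishes either identically or on a null set. Therefore, on some component it vanishes identically and $\xi$ has an image of positive measure. By Sard's theorem, $\xi$ is a local diffeomorphism at some point of this component. Let $x^0$ be the image of that point.

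Near $x^0$, the function $\Phi$ is obtained by solving the nonsingular system

$$\xi^i(w^i,\lambda)=x^i,\qquad\sum_ig^i(w^i,\lambda)=0$$

and evaluating $\sum_ia^i$. The point $x^0$ and the Taylor coefficients of $\Phi$ at $x^0$ up to order $d$ are thus rational functions of the Taylor coefficients, up to order $d$, of $N(K+2)$ functions of $K+1$ variables. These data determine $\Phi$. Consequently, all such polynomials lie in a semialgebraic set of dimension at most

$$N(K+2)\binom{K+1+d}{d}.$$

Since $K+1<N$, this is less than $\binom{N+d}{d}$ for large $d$. For even $d$, the polynomials bounded from below have nonempty interior in a space of dimension $\binom{N+d}{d}$. Some of them lie outside these sets for all $K<2k$. □

## 8. Conclusions

For semialgebraic couplings and generic data, the problems that can be distributed on every network with few variables per link are exactly those with a small separable normal form. One quantity, the cut rank, controls both sizes up to constant factors, independently of the number of agents. Consensus variables and separable coupling constraints therefore suffice to describe every such problem, and the Laplacian construction distributes all of them.

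Three questions remain open. We do not know whether a normal form of comparable size can be made exact for all private data, rather than almost all. For vector decisions, the best constant in statement 1 of Theorem 2 lies between $2$ and $4$. Finally, an approximate version, with small singular values in place of exact ranks, would be useful for computation.
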